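# Steep Steps, Trust Regions and the Optimal Evaluation Complexity of Nonlinear Stepsize Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toint's nonlinear stepsize control gives trust-region and regularization methods a common convergence theory, but its known complexity is no better than that of steepest descent. We replace its Cauchy condition by two conditions on the step. The main one asks that the model decrease be at least proportional to the steplength times the criticality measure. The classical ratio test and parameter update are kept, with geometric growth of the parameter on very successful iterations.

Let the objective be bounded below and have an $L$-Lipschitz $p$-th derivative on a closed convex set. With Taylor models of degree $p$, and without knowing $L$, every resulting method finds an $\epsilon$-approximate first-order critical point in $O(L^{1/p}(f(x_0)-f_{\rm low})\epsilon^{-(p+1)/p})$ evaluations, plus a squared logarithm. The leading term is optimal, already for unconstrained problems. The result covers the classical trust-region iteration with unregularized models, and extends to Hölder derivatives and convex composite objectives. For quadratic models, the main condition is also shown to be necessary for the interior steps of a memoryless subproblem solver.

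**Keywords:** nonlinear optimization, trust regions, high-order models, convex constraints, evaluation complexity.

## 1 Introduction

Trust regions and regularization are two ways of keeping a step within the range where a model of the objective function is reliable. Toint (2013) showed that their convergence can be proved together, by describing this range as $\delta^\alpha\chi^\beta$, where $\delta$ is an adaptive parameter and $\chi$ a criticality measure. His framework contains the classical trust-region method and its projection-based versions (Conn, Gould and Toint, 2000), the method of Fan and Yuan (2001) and cubic regularization. He noted that his proof suggests a bound of only $O(\epsilon^{-3})$ iterations for reaching $\chi\le\epsilon$, and asked whether a poor bound is the price of generality. Grapiglia, Yuan and Yuan (2015, 2016) improved the estimate to $O(\epsilon^{-2})$ for the main members of the class.

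Complexity theory has otherwise separated the two families. Cubic regularization needs $O(\epsilon^{-3/2})$ evaluations (Nesterov and Polyak, 2006), and regularized models of degree $p$ need $O(\epsilon^{-(p+1)/p})$ (Birgin et al., 2017). These bounds extend to convex constraints, Hölder derivatives and composite objectives (see Cartis, Gould and Toint, 2022), and their order is optimal (Carmon et al., 2020). The classical trust-region method with exact Hessians and exact subproblem solutions may, by contrast, need essentially $\epsilon^{-2}$ iterations (Cartis, Gould and Toint, 2010).

The known remedies change the method's outer iteration or its model. Curtis, Robinson and Samadi (2017) use new acceptance and radius rules, and Curtis et al. (2021) regularize the model. Hamad and Hinder (2024) add a gradient term to the denominator of the acceptance ratio and obtain the optimal dependence on the Lipschitz constant. Sirotenko (2026) extends their approach to Hölder Hessians. All these results concern quadratic models of unconstrained problems. Jiang et al. (2026) prove that, if subproblems are solved exactly, no radius rule based on the classical ratios alone attains the optimal bound with a universal constant.

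We show that the outer iteration and the model can both be left as they are, if the minimization of the model is stopped at the right point. Call a step *steep* if the model decrease per unit length is at least a fixed fraction of $\chi$. With steep steps and a suitable stopping rule, a single proof gives the optimal complexity for Taylor models of any degree $p$ when the $p$-th derivative is Lipschitz continuous. The proof holds for all $\alpha\in(0,1]$ and $\beta\in[0,1]$, for trust regions and regularizations, in any norm and over any closed convex set. It assumes that one criticality measure is used throughout, and that $\delta$ grows geometrically on very successful iterations. We know of no earlier trust-region method of optimal order for $p\ge3$, nor of one with the classical ratio and update for $p=2$.

Several ingredients come from elsewhere. Steepness is the inequality in the variational principle of Ekeland (1974), which Drusvyatskiy, Ioffe and Lewis (2021) applied to Taylor-like models. It is also the strong descent condition used by Absil, Mahony and Andrews (2005) to prove convergence of the iterates, and it is related to the term added by Hamad and Hinder. The alternative between a large decrease in the objective and a contraction of the gradient is common in the analysis of regularized Newton methods (see Zhou et al., 2025).

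Section 2 states the conditions on the step and shows how to satisfy them. The complexity bounds are proved in Section 3, and a partial converse in Section 4. Section 5 discusses the scope of the results.

## 2 Nonlinear stepsize control with steep steps

We consider the problem

$$\min_{x\in\mathcal C}f(x),\tag{2.1}$$

where $\mathcal C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\|\cdot\|$ is any norm on $\mathbb R^n$. We are given a criticality measure $\chi(x)\ge0$, and seek a point where $\chi(x)\le\epsilon$.

Iteration $k$ uses a model $m_k$, with a criticality measure of its own, to produce a trial point $x_k^+=x_k+s_k\in\mathcal C$. We write $\chi_k=\chi(x_k)$, and $\xi_k\ge0$ for the model's measure at $x_k^+$. We also define

$$D_k=m_k(x_k)-m_k(x_k^+),\qquad \rho_k=\frac{f(x_k)-f(x_k^+)}{D_k},\qquad \Delta_k=\delta_k^\alpha\chi_k^\beta,\tag{2.2}$$

where $\alpha\in(0,1]$ and $\beta\in[0,1]$. The classical trust region has $(\alpha,\beta)=(1,0)$, the method of Fan and Yuan has $(1,1)$, and cubic regularization and Toint's hybrid method have $(\frac12,\frac12)$.

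We fix an integer $q\ge1$ and constants $\kappa_{\rm C},\kappa_\theta\in(0,1)$. Our first two assumptions concern the problem and the models.

**A.1:** $f(x)\ge f_{\rm low}$ for all $x\in\mathcal C$.

**A.2:** There is a nonnegative, nondecreasing function $\mu$, with $\mu(t)/t^q$ nonincreasing for $t>0$, such that for all $k$ we have $m_k(x_k)=f(x_k)$ and

$$f(x_k^+)-m_k(x_k^+)\le\mu(\|s_k\|)\,\|s_k\|,\qquad \chi(x_k^+)\le\xi_k+\mu(\|s_k\|).\tag{2.3}$$

The algorithm does not know $\mu$. The next two assumptions replace the Cauchy condition and the bound on the step.

**A.3:** The step is nonzero and *steep*, in the sense that

$$D_k\ge\kappa_{\rm C}\,\chi_k\|s_k\|\max\left[1,\frac{\|s_k\|}{\Delta_k}\right]^q.\tag{2.4}$$

**A.4:** Either $\xi_k\le\kappa_\theta\chi_k$, or

$$D_k\ge\kappa_{\rm C}\,\chi_k\Delta_k\max\left[1,\frac{\xi_k}{\chi_k}\right]^{q/(q+1)}.\tag{2.5}$$

In a trust-region method $\|s_k\|\le\Delta_k$, and (2.4) reads $D_k\ge\kappa_{\rm C}\chi_k\|s_k\|$. The first alternative in A.4 is the usual test of inexact Newton methods. The second asks for the decrease that a steep step of length $\Delta_k$ would give, and for more if the step ends where the model is far from critical.

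---

**Algorithm 2.1: Nonlinear Stepsize Control with Steep Steps**

**Step 0: Initialization.** Choose $x_0\in\mathcal C$, $\delta_0>0$, $\epsilon>0$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3\le\gamma_4$. Set $k=0$.

**Step 1: Step computation.** Stop if $\chi_k\le\epsilon$. Otherwise compute $s_k$ such that $x_k^+\in\mathcal C$ and A.3 and A.4 hold.

**Step 2: Step acceptance.** The next iterate is $x_{k+1}=x_k^+$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ if not.

**Step 3: Stepsize parameter update.** Select

$$\delta_{k+1}\in\begin{cases}[\gamma_1\delta_k,\gamma_2\delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\delta_k,\delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\gamma_3\delta_k,\gamma_4\delta_k]&\text{if }\rho_k\ge\eta_2.\end{cases}\tag{2.6}$$

If $\rho_k\ge\eta_2$ and $\xi_k\le\kappa_\theta\chi_k$, any value in $[\delta_k,\gamma_4\delta_k]$ is also allowed. Return to Step 1 with $k+1$ in place of $k$.

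---

Iteration $k$ is *successful* if $\rho_k\ge\eta_1$, and *very successful* if $\rho_k\ge\eta_2$. The rest of this section verifies that A.2–A.4 can be satisfied in the cases of interest.

**Taylor models.** Let $f(x)=h(c(x))$, where $h:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz for some norm on $\mathbb R^m$. Let $c$ be $p\ge1$ times continuously differentiable near $\mathcal C$, and suppose that, in the induced norm,

$$\|\nabla^pc(x)-\nabla^pc(y)\|\le\omega(\|x-y\|)\qquad(x,y\in\mathcal C),\tag{2.7}$$

where $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing. We call $m=1$, $h(t)=t$ the *smooth case*. The general, *composite* case includes least-norm and minimax problems.

Let $T_k$ be the Taylor polynomial of degree $p$ of $c$ at $x_k$. For a differentiable map $G$, let

$$\tau[G](y)=h(G(y))-\min_{y+d\in\mathcal C,\ \|d\|\le1}h\big(G(y)+G'(y)d\big).$$

We choose

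$$m_k=h\circ T_k,\qquad\chi=\tau[c],\qquad\xi_k=\tau[T_k](x_k^+).\tag{2.8}$$

This $\chi$ is the standard measure for composite problems. In the smooth case it is the measure of projection-based trust-region methods, and without constraints it is the dual norm of $\nabla f$. Note that $\tau[T_k](x_k)=\chi_k$.

**Lemma 2.1** *Under (2.7) and (2.8), A.2 holds in the smooth case with $\mu(t)=\omega(t)t^{p-1}$ and any $q\ge p$. In the composite case it holds with $\mu(t)=(1+2t)\,\omega(t)t^{p-1}$ and any $q\ge p+1$.*

**Proof.** Let $t=\|s_k\|$. Taylor's theorem gives

$$\|c(x_k^+)-T_k(x_k^+)\|\le\omega(t)t^p,\qquad\|c'(x_k^+)-T_k'(x_k^+)\|\le\omega(t)t^{p-1}.$$

Since $h$ is 1-Lipschitz, the first part of (2.3) follows, and $|\chi(x_k^+)-\xi_k|\le2\omega(t)t^p+\omega(t)t^{p-1}$. In the smooth case $\tau[G]$ depends only on $G'$, so the term $2\omega(t)t^p$ is absent. The monotonicity properties of $\mu$ follow from those of $\omega$. □

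**Trust-region steps.** The following procedure applies a first-order descent method to the model (2.8). Its tolerance is constant until the accumulated steplength reaches $\frac12\Delta_k$, and then tends to infinity as this length approaches $\Delta_k$. The device is modelled on Borel's growth lemma from the theory of entire functions. For $0\le\ell<\Delta_k$, let

$$z(\ell)=\max\left[1,\frac{\Delta_k}{2(\Delta_k-\ell)}\right].$$

---

**Algorithm 2.2: Truncated Descent on the Model**

**Step 0: Initialization.** Set $y_0=x_k$, $\ell_0=0$ and $i=0$.

**Step 1: Stopping test.** Compute $\tau_i=\tau[T_k](y_i)$ and a minimizer $d_i$ in its definition. If $\tau_i\le\kappa_\theta\chi_k\,z(\ell_i)^{q+1}$, return $s_k=y_i-x_k$.

**Step 2: Descent.** Let $t_i$ be the largest of the numbers $2^{-j}\min[1,\frac12(\Delta_k-\ell_i)]$, $j=0,1,\dots$, such that

$$m_k(y_i+t_id_i)\le m_k(y_i)-\tfrac12t_i\tau_i.$$

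Set $y_{i+1}=y_i+t_id_i$ and $\ell_{i+1}=\ell_i+t_i$. Return to Step 1 with $i+1$ in place of $i$.

---

**Lemma 2.2** *Algorithm 2.2 terminates. Its step is feasible, satisfies $\|s_k\|\le\Delta_k$, and satisfies A.3 and A.4 with $\kappa_{\rm C}=\kappa_\theta/(q\,2^{q+3})$.*

**Proof.** By induction, $y_i\in\mathcal C$ and $\|y_i-x_k\|\le\ell_i<\Delta_k$. Let $B$ bound both $\|T_k'\|$ and the Lipschitz constant of $T_k'$ on the feasible part of the trust region. Then $\tau_i\le B$, and the convexity of $h$ gives

$$m_k(y_i+td_i)\le m_k(y_i)-t\tau_i+\tfrac12Bt^2$$

for every trial value $t$ in Step 2. Every trial value not exceeding $\tau_i/B$ is therefore acceptable, and

$$t_i\ge\min\left[\frac{\Delta_k-\ell_i}2,\frac{\tau_i}{2B}\right].\tag{2.9}$$

While the stopping test fails, we have $\kappa_\theta\chi_kz(\ell_i)^{q+1}<\tau_i\le B$. This bounds both $\tau_i$ and $\Delta_k-\ell_i$ away from zero, and hence also $t_i$. Since $\ell_i<\Delta_k$, the algorithm stops at some index $I$. Moreover $I\ge1$, because $\tau_0=\chi_k$ and $z(0)=1$.

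Summing the decreases, we obtain

$$D_k\ge\tfrac12\kappa_\theta\chi_k\sum_{i<I}t_i\,z(\ell_i)^{q+1}\ge\tfrac12\kappa_\theta\chi_k\ell_I>0.\tag{2.10}$$

Since $\|s_k\|\le\ell_I<\Delta_k$, this proves A.3.

If $\ell_I\le\frac12\Delta_k$, then $\xi_k\le\kappa_\theta\chi_k$ and A.4 holds. Otherwise, note that $z(\ell)\le2z(\ell_i)$ on $[\ell_i,\ell_{i+1}]$, so that

$$2^{q+1}\sum_{i<I}t_i\,z(\ell_i)^{q+1}\ge\int_0^{\ell_I}z(\ell)^{q+1}d\ell=\frac{\Delta_k}2+\frac{\Delta_k}{2q}\big(z(\ell_I)^q-1\big)\ge\frac{\Delta_k}{2q}\,z(\ell_I)^q.$$

The stopping test gives $\max[1,\xi_k/\chi_k]\le z(\ell_I)^{q+1}$, and (2.5) follows from (2.10). □

The first inner iteration is a generalized Cauchy step. Algorithms 2.1 and 2.2 together are thus an ordinary trust-region method with a particular inner stopping rule.

**Regularized steps.** Suitable steps can also be defined without reference to an inner solver. Let $\theta=\frac13\kappa_\theta$, and let $\varphi$ be one of the functions

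$$\varphi(t)=\theta t+\frac{t^{q+1}}{q+1}\quad(t\ge0),\qquad\varphi(t)=\frac\theta q\left[\frac1{(1-t)^q}-1\right]\quad(0\le t<1).\tag{2.11}$$

Consider the subproblem

$$\min_{x_k+s\in\mathcal C}\ m_k(x_k+s)+\chi_k\Delta_k\,\varphi(\|s\|/\Delta_k).\tag{2.12}$$

With the first function and $\alpha=\beta=1/q$, the added term is the usual regularization $\|s\|^{q+1}/((q+1)\delta_k)$ plus the linear term $\theta\chi_k\|s\|$. With the second, it is a barrier for the trust region.

**Lemma 2.3** *Let the model be given by (2.8), and suppose that, with $t=\|s_k\|/\Delta_k$,*

$$D_k\ge\chi_k\Delta_k\,\varphi(t)\qquad\text{and}\qquad\xi_k\le(\varphi'(t)+\theta)\chi_k.\tag{2.13}$$

*Then A.3 and A.4 hold with $\kappa_{\rm C}=\theta^2/(4(q+1))$. Problem (2.12) has a global minimizer, and (2.13) holds at every local minimizer whose value does not exceed $m_k(x_k)$.*

**Proof.** The step is nonzero, since otherwise $\chi_k=\xi_k\le2\theta\chi_k$. Both functions satisfy $\varphi(t)\ge\kappa_{\rm C}\,t\max[1,t]^q$ on their domains, which gives A.3.

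Let $v=\varphi'(t)/\theta$. If $v\le2$, then $\xi_k\le\kappa_\theta\chi_k$. If $v>2$, then $\max[1,\xi_k/\chi_k]\le v$, and the two functions (2.11) take the values

$$\frac{(\theta(v-1))^{(q+1)/q}}{q+1}\qquad\text{and}\qquad\frac\theta q\big(v^{q/(q+1)}-1\big).$$

Both are at least $\kappa_{\rm C}v^{q/(q+1)}$, which gives (2.5).

We take $q\ge p$ throughout, as in Lemma 2.1, so (2.12) has compact level sets and a global minimizer exists. At a local minimizer, let $d$ attain $\xi_k$. A move from $x_k^+$ to $x_k^++\sigma d$ lowers the model by at least $\sigma\xi_k-o(\sigma)$. It raises the added term by at most $\sigma\chi_k\varphi'(t)+o(\sigma)$. Hence $\xi_k\le\chi_k\varphi'(t)$. The first part of (2.13) is the assumption on the minimizer's value. □

## 3 Evaluation complexity

We assume A.1–A.4. A *constant* now means a positive number that depends only on $q$, $\alpha$, $\kappa_{\rm C}$, $\kappa_\theta$ and the $\eta_i$ and $\gamma_i$. Define

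$$\kappa_*=\min\left[\kappa_{\rm C}(1-\eta_2),\tfrac12(1-\kappa_\theta)\right],$$

and let $r>0$ be any number such that $\mu(r)\le\kappa_*\epsilon$. The two monotonicity properties in A.2 give

$$\mu(t)\le\kappa_*\epsilon\max[1,t/r]^q\qquad(t>0).\tag{3.1}$$

We shall show that the objective decreases by a multiple of $\epsilon r$ per iteration on average. This need not be true of individual iterations, because $\chi_k$ may oscillate and, if $\beta>0$, take $\Delta_k$ with it. For the iterations with $\chi_k>\epsilon$, we use the scaled quantities

$$u_k=\frac{\chi_k}\epsilon>1,\qquad w_k=\frac{\Delta_k}r,\qquad P_k=\frac{D_k}{\kappa_{\rm C}\epsilon r},$$

and the logarithmic ones

$$a_k=\log u_k>0,\qquad b_k=\log\frac{\gamma_1r}{\delta_k^\alpha\epsilon^\beta},\qquad M_k=\max[a_k,\lambda b_k],$$

where $\lambda=1+q^{-1}+q^{-2}$. Thus $b_k$ is large when the stepsize parameter is too small. By (2.2) and (2.4),

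$$\log w_k=\log\gamma_1+\beta a_k-b_k\qquad\text{and}\qquad P_k\ge u_k\frac{\|s_k\|}r.\tag{3.2}$$

We first show that $b_k$ can only rise to a large value while $a_k$ is large.

**Lemma 3.1** *If $w_k\le u_k^{1/q}$, then iteration $k$ is very successful. Moreover, every iteration satisfies*

$$\lambda b_{k+1}\le M_k.\tag{3.3}$$

**Proof.** We have $\max[1,\|s_k\|/r]\le\max[1,w_k]\max[1,\|s_k\|/\Delta_k]$. Hence (2.3), (2.4) and (3.1) give

$$1-\rho_k=\frac{f(x_k^+)-m_k(x_k^+)}{D_k}\le\frac{\kappa_*\max[1,w_k]^q}{\kappa_{\rm C}\,u_k}.$$

This is at most $1-\eta_2$ if $w_k\le u_k^{1/q}$.

If $\delta_{k+1}\ge\delta_k$, then $b_{k+1}\le b_k$ and (3.3) is clear. Otherwise the iteration is not very successful, so that $\log w_k>a_k/q$. Using $\delta_{k+1}\ge\gamma_1\delta_k$, (3.2) and $\alpha,\beta\le1$, we find

$$b_{k+1}\le b_k-\log\gamma_1=\beta a_k-\log w_k\le(1-q^{-1})a_k.$$

Since $\lambda(1-q^{-1})=1-q^{-3}$, we conclude that $\lambda b_{k+1}\le a_k\le M_k$. □

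The next lemma is the main step. It says that a successful iteration reduces $a_k$, or reduces $M_k$, or decreases the objective enough to pay for the new value of $a_k$.

**Lemma 3.2** *There are constants $\kappa_1\le1$ and $\kappa_2$ such that every successful iteration $k$ with $\chi_{k+1}>\epsilon$ satisfies at least one of*

$$\text{(i)}\ \ a_{k+1}\le a_k-\kappa_1,\qquad\text{(ii)}\ \ M_{k+1}\le M_k-\kappa_1,\qquad\text{(iii)}\ \ (1+a_{k+1})^2\le\kappa_2P_k.$$

**Proof.** Let $\kappa_1=\min[\log(2/(1+\kappa_\theta)),\,\alpha\log\gamma_3]$, $\bar q=1+q^{-1}$ and $\log_+P=\max[0,\log P]$. The function $(1+\log_+P)^2/P$ is bounded when $P$ is bounded away from zero. To prove (iii), it is therefore enough to show that

$$P_k\ge1/\kappa\qquad\text{and}\qquad a_{k+1}\le\kappa(1+\log_+P_k)\tag{3.4}$$

for some constant $\kappa$. Since $x_{k+1}=x_k^+$, (2.3) and (3.1) give

$$u_{k+1}\le\frac{\xi_k}\epsilon+\kappa_*\max\left[1,\frac{\|s_k\|}r\right]^q.\tag{3.5}$$

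*Case 1: $\xi_k\le\kappa_\theta\chi_k$.* If $\max[1,\|s_k\|/r]^q\le u_k$, then (3.5) gives $u_{k+1}\le\frac12(1+\kappa_\theta)u_k$, and (i) holds. Otherwise $\|s_k\|>r$, and (3.2) shows that $P_k$ exceeds both $u_k$ and $\|s_k\|/r$. Then $P_k>1$ and $u_{k+1}\le2P_k^q$, and (3.4) holds.

In the remaining cases $\xi_k>\kappa_\theta\chi_k$. Then (2.5) holds, that is, $P_k\ge u_kw_k\max[1,\xi_k/\chi_k]^{1/\bar q}$. Hence

$$P_k\ge w_k\qquad\text{and}\qquad\frac{\xi_k}\epsilon\le u_k\left(\frac{P_k}{u_kw_k}\right)^{\bar q}\le\left(\frac{P_k}{w_k}\right)^{\bar q}.$$

Together with (3.5) and $\|s_k\|/r\le P_k$, this yields

$$u_{k+1}\le2\left(\frac{P_k}{w_k}\right)^{\bar q}\max[1,P_k]^q.\tag{3.6}$$

*Case 2: $\xi_k>\kappa_\theta\chi_k$ and $w_k>1$.* Then $P_k>1$, and (3.6) gives (3.4).

*Case 3: $\xi_k>\kappa_\theta\chi_k$ and $w_k\le1$.* The iteration is very successful by Lemma 3.1. Thus $\delta_{k+1}\ge\gamma_3\delta_k$, and

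$$\lambda b_{k+1}\le\lambda b_k-\kappa_1.\tag{3.7}$$

By (3.2), $0\le-\log w_k\le b_k-\log\gamma_1$. Taking logarithms in (3.6), we obtain

$$a_{k+1}\le\bar q\,b_k+\Lambda(P_k),\qquad\text{where}\quad\Lambda(P)=\log2+\bar q\log\frac P{\gamma_1}+q\log_+P.\tag{3.8}$$

If $\bar q\,b_k+\Lambda(P_k)\le\lambda b_k-\kappa_1$, then (3.7) and (3.8) give (ii). Otherwise, because $\lambda-\bar q=q^{-2}$,

$$\log\gamma_1\le b_k<q^2\big(\Lambda(P_k)+\kappa_1\big).$$

The function $\Lambda$ is increasing and tends to $-\infty$ at zero, so $P_k$ is bounded below by a constant. Substituting the upper bound on $b_k$ in (3.8) gives the second part of (3.4). □

We can now prove the main result.

**Theorem 3.3** *Suppose that A.1–A.4 hold, that $0<\epsilon<\chi_0$, and that $r>0$ satisfies $\mu(r)\le\kappa_*\epsilon$. Then Algorithm 2.1 stops after at most*

$$\kappa\left[\frac{f(x_0)-f_{\rm low}}{\epsilon\,r}+\Big(1+\log\frac{\chi_0}\epsilon+\Big|\log\frac{\Delta_0}r\Big|\Big)^2\right]\tag{3.9}$$

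*iterations, where $\kappa$ depends only on $q$, $\alpha$, $\kappa_{\rm C}$, $\kappa_\theta$, $\eta_1$, $\eta_2$ and $\gamma_1,\dots,\gamma_4$.*

**Proof.** Suppose that $\chi_0,\dots,\chi_N>\epsilon$. Let $\mathcal S$ and $\mathcal U$ be the sets of successful and unsuccessful iterations among $0,\dots,N-1$, and define

$$W_k=\frac{M_k^2}{\kappa_1}+a_k>0.$$

If $k\in\mathcal U$, then $a_{k+1}=a_k$, and (3.3) gives $M_{k+1}\le M_k$. Hence $W_{k+1}\le W_k$.

If $k\in\mathcal S$, we claim that

$$W_{k+1}\le W_k-\kappa_1+\frac{\kappa_2}{\kappa_1}P_k.\tag{3.10}$$

We check the three alternatives of Lemma 3.2.

- If (i) holds, then $M_{k+1}\le M_k$ by (3.3), and so $W_{k+1}\le W_k-\kappa_1$.
- If (ii) holds, then $W_k\ge(M_{k+1}+\kappa_1)^2/\kappa_1\ge W_{k+1}+\kappa_1$, because $M_{k+1}\ge a_{k+1}>0$.
- If (iii) holds, then (3.3) gives $M_{k+1}^2\le M_k^2+a_{k+1}^2$. Therefore
$$W_{k+1}-W_k+\kappa_1\le\frac{a_{k+1}^2}{\kappa_1}+a_{k+1}+\kappa_1\le\frac{(1+a_{k+1})^2}{\kappa_1}\le\frac{\kappa_2}{\kappa_1}P_k.$$

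This proves (3.10). The acceptance test and A.1 give $\eta_1\sum_{k\in\mathcal S}D_k\le f(x_0)-f_{\rm low}$. Summing over all iterations, we deduce that

$$W_N+\kappa_1|\mathcal S|\le W_0+\frac{\kappa_2}{\kappa_1\kappa_{\rm C}\eta_1}\,\frac{f(x_0)-f_{\rm low}}{\epsilon\,r}.\tag{3.11}$$

It remains to count the unsuccessful iterations. Step 3 implies that $\delta_N\le\delta_0\gamma_2^{|\mathcal U|}\gamma_4^{|\mathcal S|}$, that is,

$$\alpha|\log\gamma_2|\,|\mathcal U|\le\alpha\log\gamma_4\,|\mathcal S|+b_N-b_0.\tag{3.12}$$

Here $b_N\le M_N\le1+W_N$, and (3.2) gives $|b_0|\le|\log\gamma_1|+a_0+|\log w_0|$. Both $W_0$ and $|b_0|$ are thus at most a constant times $(1+a_0+|\log w_0|)^2$. Inequalities (3.11) and (3.12) now bound $N+1=|\mathcal S|+|\mathcal U|+1$ by (3.9). □

With Taylor models, each iteration evaluates $c$ once, and each successful iteration also evaluates its first $p$ derivatives.

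**Corollary 3.4** *Let $f=h\circ c$ satisfy A.1 and (2.7) with $\omega(t)=Lt^\nu$, where $L>0$ and $\nu\in(0,1]$. Suppose that $0<\epsilon<\chi_0$. In the smooth case let $q\ge p$; in the composite case let $q\ge p+1$ and $\epsilon\le L$. Use the models (2.8), with steps given by Algorithm 2.2 or satisfying (2.13). Then, for every $\alpha\in(0,1]$ and $\beta\in[0,1]$, the number of iterations of Algorithm 2.1 is at most*

$$\kappa\left(\frac{3L}{\kappa_*}\right)^{\frac1{p+\nu-1}}\frac{f(x_0)-f_{\rm low}}{\epsilon^{\frac{p+\nu}{p+\nu-1}}}\tag{3.13}$$

*plus the logarithmic term of (3.9), in which $r=(\kappa_*\epsilon/(3L))^{1/(p+\nu-1)}$.*

**Proof.** Lemmas 2.1–2.3 give A.2–A.4. In the composite case $r\le1$. In both cases, therefore, $\mu(r)\le3Lr^{p+\nu-1}=\kappa_*\epsilon$, and Theorem 3.3 applies. □

For $\nu=1$, (3.13) is a constant times $L^{1/p}(f(x_0)-f_{\rm low})\epsilon^{-(p+1)/p}$. Carmon et al. (2020) prove that every deterministic algorithm needs a multiple of this number of evaluations, the multiple depending only on $p$, on some smooth unconstrained Euclidean problem of large enough dimension. The leading term is therefore optimal in $\epsilon$, in $L$ and in $f(x_0)-f_{\rm low}$. The algorithm uses neither $L$ nor $\nu$, and uses $\epsilon$ only to stop.

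We next bound the work spent on the models. For $p\ge2$, its order in $\epsilon$ is that of the bound for a first-order method applied directly to $f$.

**Theorem 3.5** *Let the steps in Corollary 3.4 be computed by Algorithm 2.2, and let $\delta_k$ be increased only when $\xi_k>\kappa_\theta\chi_k$. Suppose that the bound $B$ in the proof of Lemma 2.2 can be chosen independently of $k$, as it can when $\mathcal C$ is bounded. If $N$ is the number of outer iterations, then the total number of inner descent steps is at most*

$$\kappa'B\left[\frac{f(x_0)-f_{\rm low}}{\epsilon^2}+\frac{\delta_0^\alpha}{\epsilon^{1-\beta}}\right]+N\left(2+\log_2\frac B{\kappa_\theta\epsilon}\right)$$

*for some constant $\kappa'$.*

**Proof.** By (2.9), each inner step either halves $\Delta_k-\ell_i$ or has $t_i\ge\kappa_\theta\chi_k/(2B)$. After $j$ steps of the first kind $z(\ell_i)\ge2^{j-1}$, and a further step requires $z(\ell_i)<B/(\kappa_\theta\epsilon)$. This gives the second term.

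At iteration $k$ there are at most $2B\ell^{(k)}/(\kappa_\theta\chi_k)$ steps of the second kind, where $\ell^{(k)}$ is the final value of $\ell_i$. If the iteration is successful, (2.10) gives $\ell^{(k)}/\chi_k\le2D_k/(\kappa_\theta\epsilon^2)$, and these $D_k$ sum to at most $(f(x_0)-f_{\rm low})/\eta_1$.

If the iteration is unsuccessful, we use $\ell^{(k)}/\chi_k\le\Delta_k/\chi_k\le\delta_k^\alpha\epsilon^{\beta-1}$. Let $\mathcal U$ be the set of these iterations, and $\mathcal V$ the set of those at which $\delta_k$ increases. The iterations in $\mathcal V$ are successful and satisfy (2.5), so that $D_k\ge\kappa_{\rm C}\epsilon^{1+\beta}\delta_k^\alpha$. The total decrease of $\delta_k^\alpha$ cannot exceed its initial value plus its total increase. Hence

$$(1-\gamma_2^\alpha)\sum_{k\in\mathcal U}\delta_k^\alpha\le\delta_0^\alpha+\gamma_4^\alpha\sum_{k\in\mathcal V}\delta_k^\alpha\le\delta_0^\alpha+\frac{\gamma_4^\alpha\,(f(x_0)-f_{\rm low})}{\eta_1\kappa_{\rm C}\,\epsilon^{1+\beta}},$$

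which completes the bound. □

Because composite objectives are allowed, the result also applies to constraints onto which one cannot project. Consider minimizing $F_0(x)$ over $x\in\mathcal C$ subject to $F(x)=0$. Inequalities can be brought to this form with slack variables. We use the target-following device of Cartis, Gould and Toint (2014).

**Corollary 3.6** *Let $F_0$ and $F$ have Lipschitz $p$-th derivatives on $\mathcal C$, and let $F_0$ be bounded on $\{x\in\mathcal C:\|F(x)\|_2\le1\}$. Let $\epsilon\in(0,1]$, and suppose that a point of $\mathcal C$ with $\|F\|_2\le\epsilon$ is given. Then repeated use of Algorithm 2.1 finds, in $O(\epsilon^{-(p+1)/p})$ evaluations, a point $x\in\mathcal C$ such that*

$$\|F(x)\|_2\le\epsilon\qquad\text{and}\qquad\Big|\min_{x+d\in\mathcal C,\ \|d\|\le1}\langle y_0\nabla F_0(x)+F'(x)^Ty,\,d\rangle\Big|\le\epsilon\tag{3.14}$$

*for some multipliers with $y_0\ge0$ and $y_0+\|y\|_2=1$.*

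**Proof.** Given $\bar x\in\mathcal C$ with $\|F(\bar x)\|_2\le\epsilon$, set

$$c=\big(F_0-F_0(\bar x)+\epsilon,\ F\big),\qquad h(a,b)=\max[a,\|b\|_2].$$

Apply Algorithm 2.1 to $f=h\circ c$ from $\bar x$, with tolerance $\epsilon/4$ and a fixed $\delta_0$. We may take $L\ge1$. Since $h\ge0$, we have $\chi(\bar x)\le f(\bar x)=\epsilon$. By Corollary 3.4, the run costs $O(\epsilon^{-1/p})$ evaluations. It ends at a point $x$ with $\|F(x)\|_2\le f(x)\le\epsilon$.

If $f(x)\le\epsilon/2$, then $F_0(x)\le F_0(\bar x)-\epsilon/2$, and we start again from $x$. This can happen only $O(\epsilon^{-1})$ times.

Otherwise, note that $h$ is the support function of the set $\{(y_0,y):y_0\ge0,\ y_0+\|y\|_2\le1\}$. By the minimax theorem, this set contains a pair such that

$$\chi(x)=\big[f(x)-\langle(y_0,y),c(x)\rangle\big]+E,$$

where $E$ is the absolute value in (3.14). The bracket is at least $(1-y_0-\|y\|_2)f(x)\ge0$. Since $\chi(x)\le\epsilon/4$ and $f(x)>\epsilon/2$, we obtain $E\le\epsilon/4$ and $y_0+\|y\|_2\ge\frac12$. Normalizing the pair gives (3.14). □

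Conditions (3.14) are approximate Fritz John, or scaled KKT, conditions, and no constraint qualification is needed. For conditions of this type with equal primal and dual tolerances, the least-squares scheme of Cartis, Gould and Toint (2019) has the bound $O(\epsilon^{-(p+2)/p})$. That scheme also includes a search for the initial point, which we have taken as given.

## 4 The necessity of steepness

We now show that A.3 cannot be dispensed with. Let $\mathcal C=\mathbb R^n$ with the Euclidean norm, let $\chi=\|\nabla f\|$, and let $m_k$ be the quadratic Taylor model. Consider Algorithm 2.1 without A.3 and A.4, with a *memoryless* solver

$$s_k=S\big(\nabla f(x_k),\nabla^2f(x_k),\Delta_k\big).$$

We call $s$ an *interior step* of $S$ at $(g,H)$, where $g\ne0$, if $S(g,H,\Delta)=s$ for all sufficiently large $\Delta$, and

$$\|g+Hs\|\le\|g\|,\qquad D=-\langle g,s\rangle-\tfrac12\langle s,Hs\rangle>0.$$

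Exact and inexact Newton steps at a positive definite $H$ are the standard examples. The proof below makes one such step repeat many times, as Cartis, Gould and Toint (2010) and Jiang et al. (2026) do for Newton's step.

**Theorem 4.1** *Suppose that, for every $f$ that is bounded below and has an $L$-Lipschitz Hessian, and for all $x_0$, $\delta_0$ and $\epsilon$, the algorithm stops within*

$$K\sqrt L\,\big(f(x_0)-\inf f\big)\,\epsilon^{-3/2}+R(L,\epsilon,\chi_0,\delta_0)$$

*iterations, where $K>0$ and $R$ is any finite function. Then every interior step of $S$ satisfies $D\ge\kappa_0\|g\|\,\|s\|/K$, where $\kappa_0>0$ is an absolute constant.*

**Proof.** Let $t=\|s\|$, $v=s/t$ and $\Pi=I-vv^T$. We have $\|Hv\|\le2\|g\|/t$ and

$$D=-\tfrac12\langle g+(g+Hs),s\rangle\le\|g\|t.$$

Fix two smooth functions on $\mathbb R$. The first, $\zeta_1$, is the identity on $(-\infty,0]$, is constant on $[1,\infty)$, and does not exceed one. The second, $\zeta_2$, equals one near zero and vanishes on $[\frac19,\infty)$. For an integer $N\ge1$, define

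$$Q(x)=\langle\Pi g,x\rangle+\tfrac12\langle\Pi x,H\Pi x\rangle+\frac{\|g\|}{t^2}\|\Pi x\|^3-D\left[N+\zeta_1\Big(\frac{\langle v,x\rangle}t-N\Big)\right].$$

At $x=ks$, for $0\le k\le N$, this function has value $-kD$, gradient $\Pi g-(D/t)v$ and Hessian $\Pi H\Pi$. We correct the last two locally, by setting

$$e(y)=\Big\langle g-\Pi g+\frac Dtv,\ y\Big\rangle+\tfrac12\langle y,(H-\Pi H\Pi)y\rangle,$$

$$f(x)=Q(x)+\sum_{k=0}^N\zeta_2\Big(\frac{\|x-ks\|^2}{t^2}\Big)\,e(x-ks).$$

The terms of the sum have disjoint supports, and so

$$f(ks)=-kD,\qquad\nabla f(ks)=g,\qquad\nabla^2f(ks)=H\qquad(0\le k\le N).\tag{4.1}$$

The linear coefficient of $e$ has norm at most $2\|g\|$, and $\|H-\Pi H\Pi\|\le2\|Hv\|\le4\|g\|/t$. The third derivative of each term of the sum is thus bounded by an absolute multiple of $\|g\|/t^2$. The same holds for the term in $\zeta_1$, because $D\le\|g\|t$. The Hessian of $\|\Pi x\|^3$ is Lipschitz continuous with an absolute constant. Hence $\nabla^2f$ is $L$-Lipschitz with $L=C_0\|g\|/t^2$, where $C_0$ is absolute. The first three terms of $Q$ have a sum that is bounded below, so $f(0)-\inf f\le ND+C_1$, with $C_1$ independent of $N$.

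Start from $x_0=0$, with $\epsilon=\frac12\|g\|$ and $\delta_0$ so large that $S(g,H,\Delta)=s$ for all $\Delta\ge\Delta_0$. By (4.1) and induction, each of the first $N$ iterations takes the step $s$, has $\rho_k=1$ and does not reduce the radius. Therefore

$$N\le\frac{K\sqrt{8C_0}}{\|g\|\,t}\,(ND+C_1)+R(L,\epsilon,\|g\|,\delta_0).$$

Dividing by $N$ and letting $N$ tend to infinity gives the result, with $\kappa_0=(8C_0)^{-1/2}$. □

For example, let $H={\rm diag}(1,\sigma^3)$ and $g=(1,\sigma^2)^T$, with $0<\sigma\le1$. Newton's step has $D\le1$ and $\|g\|\|s\|\ge1/\sigma$. Letting $\sigma$ tend to zero recovers the known failure of exact subproblem solutions.

## 5 Discussion

We have shown that nonlinear stepsize control attains the optimal evaluation complexity once its Cauchy condition is replaced by A.3 and A.4 and its parameter grows geometrically. The exponents $\alpha$ and $\beta$, and the choice between a trust region and a regularization, then affect only the constant and the logarithmic term. In this sense, the generality of Toint's framework has no price in complexity.

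For $\alpha=1$, $\beta=0$ and fixed factors in (2.6), the radius depends only on the past ratios. The loss which Jiang et al. (2026) establish for such rules is therefore due to their assumption that subproblems are solved exactly. The regularized version needs no positive lower bound on the regularization weight, in contrast with the analysis of Birgin et al. (2017). Fang, Marumo and Takeda (2026) obtain the optimal dependence on $L$ for unconstrained cubic regularization by a different method.

Steep steps need not be close to Newton steps, but Newton steps can be added. Between two iterations, $x_k$ may be replaced by any feasible point at which neither $f$ nor $\chi$ is larger. This leaves $b_k$ unchanged and does not increase $W_k$, so Theorem 3.3 still holds. One may thus try a Newton point at the cost of one more evaluation per iteration.

The analysis has limits. It uses a single criticality measure where Toint allows several, and it does not cover rules that reset $\delta_k$ after each success. Some growth of $\delta_k$ is indispensable: with $\beta=1$ and $\delta_k$ bounded, a trust-region step on a linear function of slope $2\epsilon$ gains only $O(\epsilon^2)$. We have not treated second-order criticality, and we do not know whether the square in the logarithmic term of (3.9) is needed. Finally, Algorithm 2.2 was chosen for its simplicity. Faster solvers may be applied to (2.12), and their numerical behaviour remains to be studied.
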